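# Unmatched Projector/Backprojector Pairs: Convergence for All Sets of Rays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomography software applies one projector and one backprojector to whichever rays have been measured. We ask which backprojectors give a convergent algebraic iteration for every set of rays that determines the image. We work on square grids in two or more dimensions, and assume that each entry of the projector depends continuously on the ray and is positive exactly when the ray meets a fixed convex footprint containing the pixel. The backprojector may assign an arbitrary vector to each ray. We prove that convergence for all such sets forces the backprojector to be the transpose of the projector, up to positive ray weights and one fixed linear map of the image. This holds for stationary simultaneous, row-action and column-action methods, even if their positive parameters are tuned to each set of rays. Among backprojectors of the same kind as the projector, with a footprint of moderate size, exactly the diagonal scalings of the transpose have this property. For any two of four standard two-dimensional models, we show that two rays already cause exponential divergence.

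**Key words.** unmatched transpose, algebraic iterative reconstruction, limited data, oriented matroids, computed tomography

**AMS subject classifications.** 65F10, 65F22, 52C40

## 1. Introduction

Algebraic iterative methods are attractive in computed tomography (CT) because they accept almost any collection of measurements. Angles may be missing, detector elements may be dead, and rays through metal may be discarded. Each collection of $m$ rays leads to a system

$$Ax=b,\qquad A\in\mathbb R^{m\times n}.$$

Many implementations replace $A^T$ by a matrix $B$ that comes from another discretization. The simplest method is then the BA iteration

$$x^{k+1}=x^k+\mu B(b-Ax^k),\qquad \mu>0. \tag{1}$$

Our starting point is the analysis of (1) by Elfving and Hansen [5], which extends that of Zeng and Gullberg [15]. When $BA$ is nonsingular, (1) converges for small $\mu$ precisely if all eigenvalues of $BA$ have positive real part. This condition holds in the experiments of [5], where $B$ is obtained by dropping small entries of $A^T$. It has been observed numerically to fail for several common discretizations [4], [9]. Later work gives sufficient conditions for other methods [3], [12], and remedies based on a shift [4] or on GMRES [1], [9]; see [8] for a survey. The approximation properties of ray- and pixel-driven discretizations are studied in [10].

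These convergence results concern a given pair of matrices. A software developer, however, must choose the two discretizations before the rays are known. We therefore ask: *which backprojectors give convergence for every set of rays?* To our knowledge this question has not been considered.

We answer it for the local projector models of section 2.1. Suppose that a stationary method from the class in section 2.2 converges whenever $n$ rays determine the image. We prove that then

$$B=PA^TW, \tag{2}$$

where $P$ does not depend on the rays and $W$ is a positive diagonal matrix of ray weights (Proposition 6). Nothing is assumed about the size of the mismatch or the regularity of the backprojector. For a thresholded backprojector, or a local one whose footprint is not too large for the grid, $P$ must be positive diagonal, and this condition is also sufficient for (1) (Proposition 7).

The proof compares the signs of the maximal minors of $A$ and $B^T$, that is, their oriented matroids [2]. Determinant signs are a known obstruction to stability in integral control [13], and signs of paired minors characterize injectivity in [14]. Lemma 4 is a local variant of the fundamental theorem of projective geometry; related rigidity results for planar order types appear in [6]. What is new here is that the signs of the minors determine a tomographic projector up to the factors in (2).

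Section 2 introduces the models and the iterations, section 3 proves the characterization, and section 4 gives explicit examples. We write $e_p$ for a coordinate vector, $x_J$ for the restriction of $x$ to an index set $J$, and $\operatorname{conv}J$ for the convex hull of $J$.

## 2. Projector Models and Stationary Iterations

We first describe a discretization without reference to a particular scan, and then reduce convergence to a sign condition.

### 2.1. Local Models

Let $d\ge2$, $N\ge2$ and $n=N^d$. We identify the pixels with their centers $p\in\mathcal C=\{0,\dots,N-1\}^d$. A *ray* is an oriented line in $\mathbb R^d$ that does not lie in a grid plane $y_i\in\frac12+\mathbb Z$. The set of all rays is $\mathcal L$.

A *local model* is a continuous map $a:\mathcal L\to[0,\infty)^{\mathcal C}$ such that

$$a_p(\ell)>0\quad\Longleftrightarrow\quad \ell\cap(p+K)\ne\emptyset. \tag{3}$$

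Here the *footprint* $K$ is a bounded open convex set containing $(-\frac12,\frac12)^d$. When (3) holds we say that $\ell$ *sees* $p$. Examples in any dimension are the line model, whose entries are intersection lengths, and line integrals of tensor-product B-splines. For $d=2$, Joseph's model, the strip model and pixel-driven linear interpolation are also local (see section 4). The entries may be multiplied by any positive continuous factors, such as attenuation factors.

Throughout, the projector $a$ is a local model and $\mathcal D\subseteq\mathcal L$ is a dense set of permitted rays. A *backprojector* is any map $\hat a:\mathcal D\to\mathbb R^{\mathcal C}$. A *geometry* is a finite list of rays $\ell_i\in\mathcal D$. It defines the matrix $A$ with rows $a(\ell_i)^T$ and the matrix $B$ with columns $\hat a(\ell_i)$. We call the geometry *minimal* if $A$ is square and nonsingular.

### 2.2. A Determinant Test

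We consider the iterations

$$x^{k+1}=x^k+M_{\rm c}BM_{\rm r}(b-Ax^k),\qquad \det M_{\rm c}>0,\quad \det M_{\rm r}>0, \tag{4}$$

where $M_{\rm c}$ and $M_{\rm r}$ may depend on the geometry. This class contains (1), with any symmetric positive definite preconditioners.

It also contains the unmatched versions of the block-row and block-column methods in [5]. A row sweep consists of the steps

$$z^i=z^{i-1}+B_iy_i,\qquad y_i=\omega_iM_i(b_i-A_iz^{i-1}),\qquad z^0=x^k,$$

with $\omega_i>0$ and $M_i$ positive definite. These equations say that $(D+L)y=b-Ax^k$, where $D=\operatorname{diag}(\omega_i^{-1}M_i^{-1})$ and $L$ is the strictly block lower triangular part of $AB$. Hence $M_{\rm r}=(D+L)^{-1}$, which has positive determinant. A column sweep similarly gives $M_{\rm c}=(D+L)^{-1}$, with $L$ taken from $BA$.

For a minimal geometry, we call (4) *convergent* if $x^k\to A^{-1}b$ for all $b$ and $x^0$.

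**Lemma 1.** *Consider a minimal geometry and put $T=I-M_{\rm c}BM_{\rm r}A$. If $\det(BA)<0$, then $T$ has a real eigenvalue larger than $1$. If $\det(BA)=0$, then $T$ has the eigenvalue $1$. In both cases (4) is not convergent.*

*Proof.* The polynomial $\det(\lambda I-T)$ is positive for large $\lambda$, and at $\lambda=1$ it has the sign of $\det(BA)$. ∎

### 2.3. Grazing Rays

For a unit vector $u$ put $h(u)=\inf_{y\in K}u\cdot y$. This function is continuous and $h\le-\frac12$. The hyperplane $u\cdot y=s$ cuts $p+K$ if $0<s-u\cdot p-h(u)<1$. It has positive distance from $p+K$ if $s<u\cdot p+h(u)$.

We often select rays as follows. Suppose that a hyperplane cuts one or two open sets and has positive distance from finitely many other bounded sets. Then some ray in $\mathcal D$ meets the former and misses the latter: take a suitable line in the hyperplane and perturb it.

**Lemma 2.** *Let $J\subseteq\mathcal C$ and let $v$ be a vertex of $\operatorname{conv}J$.*

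*(a) Some ray in $\mathcal D$ sees $v$ and no other pixel of $J$.*

*(b) Suppose that $J$ is not collinear and $p\in J\setminus\{v\}$. Then there is a sequence in $\mathcal D$ along which $a_J$ converges to a positive multiple of $e_v$, and each of whose rays sees a pixel of $J\setminus\{v\}$ but does not see $p$.*

*Proof.* For (a), choose $u$ such that $v$ is the unique minimizer of $u\cdot r$ over $r\in J$, and use a level $s$ slightly above $u\cdot v+h(u)$.

For (b), at least two edges of $\operatorname{conv}J$ meet at $v$, so one of them, $[v,v']$, does not contain $p$. Perturb a linear functional whose set of minimizers is this edge. This gives a unit vector $u$ with no zero component such that $v$ is the unique minimizer and

$$u\cdot v'<\min\{u\cdot p,\ u\cdot v+1\}.$$

A hyperplane at a level slightly above $u\cdot v'+h(u)$ cuts $v+K$ and $v'+K$, and lies strictly below $p+K$. Choose in it a line that meets both sets and whose direction has no zero component. All translates of this line belong to $\mathcal L$.

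Translate the line so that one of its points moves along a segment in $v+K$, down to a level below all the other sets $r+K$, $r\in J$. Every line on this path sees $v$ and has positive distance from $p+K$. At the first moment when no other pixel of $J$ is seen, $a_J$ is a positive multiple of $e_v$. Approximating the earlier lines by rays in $\mathcal D$ gives the sequence. ∎

Call a pair of pixels *primitive* if the open segment between them contains no lattice point. Let $p_1,p_2$ be a primitive pair that is not parallel to an axis. Among the lattice points in their bounding box that are not on the line $p_1p_2$, let $p_3$ be one closest to that line. We call $\Delta=\{p_1,p_2,p_3\}$ a *thin triangle*.

By minimality, $\operatorname{conv}\Delta$ contains no other lattice point. The distance $\eta$ from $p_3$ to the line is less than $1$, as one sees by comparison with a grid neighbor of $p_1$ in the bounding box. Any three corners of a unit grid square form a thin triangle. Hence every primitive pair lies in a thin triangle.

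**Lemma 3.** *For every thin triangle there is a $\delta>0$ such that $(a_{p_1}/a_{p_3},\,a_{p_2}/a_{p_3})$ takes every value in $[0,\delta]^2$ on the rays of $\mathcal L$ that see $p_3$. Moreover, some ray $\ell_0\in\mathcal L$ sees only $p_3$ among the pixels of $\Delta$ and is a limit of rays that see all three.*

*Proof.* We use lines $u\cdot y=s$ within the plane of $\Delta$. Let $h_0$ be defined like $h$ for the section of $K$ by the parallel plane through the origin, and put $t_i=s-u\cdot p_i-h_0(u)$. As long as $t_i<1$, the line meets $p_i+K$ exactly when $t_i>0$.

There is a line $\ell_0$ parallel to $p_1p_2$ with $t_1=t_2=0$ and $t_3=\eta$. Near it, $(t_1,t_2)$ are continuous coordinates, because $t_1-t_2=u\cdot(p_2-p_1)$ determines $u$. Any Cartesian coordinate that is constant on $\ell_0$ is an integer constant on the whole plane. Thus the nearby lines belong to $\mathcal L$.

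On a small square $0\le t_1,t_2\le\varepsilon$, the function $a_{p_i}/a_{p_3}$ is continuous. It vanishes for $t_i=0$ and is at least some $\delta>0$ for $t_i=\varepsilon$. The Poincaré–Miranda theorem [11] states that a continuous map of a square into $\mathbb R^2$ has a zero if its $i$th component is nonpositive on one side perpendicular to the $i$th axis and nonnegative on the other, $i=1,2$. Apply it after subtracting the desired value. ∎

## 3. Characterization of the Backprojectors

We begin with three pixels. Grazing rays then allow us to pass to the whole image, in the manner of layer stripping.

### 3.1. The Case of Three Pixels

The following lemma turns sign information into a linear relation.

**Lemma 4.** *Let $\alpha:\mathcal D\to[0,\infty)^3$ and $\beta:\mathcal D\to\mathbb R^3$. Let $\delta>0$, and let $\mathcal D_0$ be the set of rays with $0<\alpha_i<\delta\alpha_3$ for $i=1,2$. Assume the following.*

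*(a) For any three rays, the determinants formed from $\alpha$ and from $\beta$ have a nonnegative product.*

*(b) For each $i$ there is a ray at which $\alpha$ and $\beta$ are positive multiples of $e_i$.*

*(c) If $\alpha_i(\ell)>0$, then $\beta_i(\ell)>0$.*

*(d) On $\mathcal D_0$, the points $(\alpha_1/\alpha_3,\alpha_2/\alpha_3)$ are dense in $(0,\delta)^2$, and the vectors $\beta$ are not all parallel.*

*Then there is a positive diagonal matrix $D$ such that $\beta(\ell)$ is a positive multiple of $D\alpha(\ell)$ whenever $\alpha(\ell)\neq0$.*

*Proof.* On $\mathcal D_0$ put $x=\log(\alpha_1/\alpha_3)$ and $y=\log(\alpha_3/\alpha_2)$, and define $\hat x,\hat y$ likewise from $\beta$. The points $(x,y)$ are dense in

$$X\times Y=(-\infty,\log\delta)\times(-\log\delta,\infty).$$

By (a) and (b), corresponding $2\times2$ minors never have opposite signs. Thus $x(\ell)<x(\ell')$ implies $\hat x(\ell)\le\hat x(\ell')$, and the same holds for $y$ and for $x+y$.

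It follows that $f(s)=\inf\{\hat x(\ell):x(\ell)>s\}$ is finite and nondecreasing on $X$, and that $\hat x\to f(s)$ when $x\to s$ strictly from above. Define $g$ from $y,\hat y$ and $k$ from $x+y,\hat x+\hat y$ in the same way. Approaching $(s,t)\in X\times Y$ from above in both coordinates gives

$$f(s)+g(t)=k(s+t).$$

Hence $f(s+\tau)-f(s)=g(t+\tau)-g(t)$ whenever $\tau>0$, $s+\tau\in X$ and $t\in Y$. The common value depends only on $\tau$. It is additive and nonnegative, so it equals $\kappa\tau$ for some $\kappa\ge0$. Thus $f$ and $g$ are affine with slope $\kappa$.

Since $f(s)\le\hat x(\ell)\le f(x(\ell))$ for all $s<x(\ell)$, we have $\hat x=f(x)$, and similarly $\hat y=g(y)$. On $\mathcal D_0$, therefore, $\beta$ is a positive multiple of $D(\alpha_1^\kappa,\alpha_2^\kappa,\alpha_3^\kappa)^T$ for a fixed positive diagonal $D$. By (d), $\kappa>0$.

In (a), let the three vectors $\alpha/\alpha_3$ tend to $(\delta,0,1)$, $(0,\delta,1)$ and $(t,t,1)$. We obtain

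$$(\delta-2t)(\delta^\kappa-2t^\kappa)\ge0,\qquad 0<t<\delta.$$

The two factors must change sign at the same point, so $\kappa=1$.

It remains to treat an arbitrary ray with $\alpha=\alpha(\ell)\ne0$. Put $\beta'=D^{-1}\beta(\ell)$. Let $\Xi$ be the set of nonzero normal vectors of planes through $0$ that cut the open cone $\{z:0<z_1,z_2<\delta z_3\}$. Apply (a) to $\ell$ and two rays of $\mathcal D_0$. By density,

$$(\xi\cdot\alpha)(\xi\cdot\beta')\ge0\qquad\text{for all }\xi\in\Xi.$$

The set $\Xi$ is open and meets $\alpha^\perp$. Near each point of $\Xi\cap\alpha^\perp$ the first factor takes both signs, so the second vanishes at that point. Hence $\beta'$ is a multiple of $\alpha$, and the multiple is positive by (c). ∎

The relations for different triangles can be combined.

**Lemma 5.** *Suppose that for every thin triangle $\Delta$ there is a positive diagonal $D_\Delta$ such that $\hat a_\Delta(\ell)$ is a positive multiple of $D_\Delta a_\Delta(\ell)$ whenever $\ell\in\mathcal D$ and $a_\Delta(\ell)\ne0$. Then there are numbers $c_p>0$ and $w(\ell)>0$ such that $\hat a_p(\ell)=w(\ell)c_pa_p(\ell)$ whenever $\ell\in\mathcal D$ sees $p$.*

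*Proof.* Put $r_p=\hat a_p/a_p$ on the rays that see $p$. For a primitive pair $p,p'$, the quotient $r_p/r_{p'}$ is a positive constant $\gamma(p,p')$ on the rays that see both, and such rays exist. The product of these constants around a thin triangle is $1$.

A unit grid square consists of two thin triangles, so the product around it is also $1$. These squares generate all cycles of the grid graph. Hence there are $c_p>0$ with

$$\gamma(p,p')=c_p/c_{p'} \tag{5}$$

for all grid neighbors $p,p'$.

For any other primitive pair, take a ray in $\mathcal D$ that passes through the open unit cubes about $p$ and $p'$ and avoids all $(d-2)$-dimensional faces of the pixels. Between these two cubes it sees a chain of grid neighbors. Multiplying along the chain proves (5) for this pair.

Finally, a ray that sees two pixels also sees all lattice points between them, because $K$ is convex. Consecutive such points form primitive pairs. By (5), $r_p/c_p$ is the same for all pixels seen by the ray. ∎

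### 3.2. The General Case

We can now prove the main result.

**Proposition 6.** *Let $a$ be a local model, let $\mathcal D\subseteq\mathcal L$ be dense, and let $\hat a:\mathcal D\to\mathbb R^{\mathcal C}$ be arbitrary. The following are equivalent.*

*(i) For every minimal geometry, some iteration (4) is convergent.*

*(ii) For every minimal geometry, $\det(BA)>0$.*

*(iii) There are a matrix $P$ with $\det P>0$ and numbers $w(\ell)>0$ such that*

$$\hat a(\ell)=w(\ell)\,P\,a(\ell)\qquad\text{for all }\ell\in\mathcal D\text{ with }a(\ell)\neq0. \tag{6}$$

*Proof.* Lemma 1 shows that (i) implies (ii). If (iii) holds, then $B=PA^TW$ with $W=\operatorname{diag}(w(\ell_i))$. The choice $M_{\rm c}=\mu P^{-1}$, $M_{\rm r}=I$ gives $T=I-\mu A^TWA$, so (i) holds with a small $\mu$.

Assume (ii). We prove (iii) in three steps.

*Step 1: isolating a triangle.* Let $\Delta=\{p_1,p_2,p_3\}$ be thin. The convex hull of any strictly larger set of pixels has a vertex outside $\Delta$. Removing such vertices one at a time, we can number the other pixels so that $p_k$ is a vertex of the convex hull of

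$$\mathcal C_k=\{p_1,\dots,p_k\}.$$

Call a list $q_1,\dots,q_n\in\mathcal D$ *admissible* if $q_k$ sees $p_k$ and no other pixel of $\mathcal C_k\cup\Delta$. Such lists exist by Lemma 2(a). Their matrices $A$ are triangular with positive diagonal.

By (ii), the vectors $\hat a(q_k)$ form a basis. Also, any rays with independent vectors $a(\ell)$ can be completed to a minimal geometry. Therefore

$$\text{independent vectors }a(\ell_i)\text{ have independent vectors }\hat a(\ell_i). \tag{7}$$

Put $\alpha=a_\Delta$, and let $\beta(\ell)$ consist of the first three coordinates of $\hat a(\ell)$ in the basis $\hat a(q_k)$. For the geometry $\ell_1,\ell_2,\ell_3,q_4,\dots,q_n$, the numbers $\det A$ and $\det B$ are fixed nonzero multiples of the determinants formed from $\alpha(\ell_i)$ and $\beta(\ell_i)$, respectively. Both small determinants are positive for $\ell_i=q_i$. By (ii), whenever the first is nonzero, the second is nonzero with the same sign.

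This gives (a) and (b) of Lemma 4. Taking two of the three rays from $q_1,q_2,q_3$ gives (c). Taking one of them shows that nonparallel vectors $\alpha$ have nonparallel vectors $\beta$. Together with Lemma 3, continuity of $a$ and density of $\mathcal D$, this gives (d). Thus, for a positive diagonal $D$,

$$\beta(\ell)\text{ is a positive multiple of }Da_\Delta(\ell)\quad\text{whenever }a_\Delta(\ell)\ne0. \tag{8}$$

*Step 2: recovering the sparsity pattern.* Fix a pixel $p$ and choose $\Delta$ with $p_1=p$. For an admissible list, let $\xi$ be the linear functional that equals $1$ at $\hat a(q_1)$ and $0$ at all other $\hat a(q_j)$. We claim that, for $3\le k\le n$ and every admissible list,

$$\operatorname{sign}\xi(\hat a(\ell))=\operatorname{sign}a_p(\ell)\quad\text{if }\ell\in\mathcal D\text{ sees a pixel of }\mathcal C_k. \tag{9}$$

For $k=3$ this follows from (8).

Let $k\ge4$ and assume the claim for $k-1$. Consider a ray $\ell$ that sees $p_k$ and no pixel of $\mathcal C_{k-1}$. Replacing $q_k$ by $\ell$ gives another admissible list, with functional $\xi'$.

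Restricted to $\mathcal C_k$, the span of the vectors $a(q_j)$ with $j\ne1,k$ does not contain $e_{p_k}$, by triangularity. Apply Lemma 2(b) with $J=\mathcal C_k$ and $v=p_k$. It yields a ray $\ell'\in\mathcal D$ that sees a pixel of $\mathcal C_{k-1}$, does not see $p$, and has $a(\ell')$ outside this span.

By (7), the $n-1$ vectors $\hat a(\ell')$ and $\hat a(q_j)$, $j\ne1,k$, are independent. Both $\xi$ and $\xi'$ vanish on them; for $\ell'$ this is the induction hypothesis. Hence $\xi$ and $\xi'$ are proportional, and $\xi(\hat a(\ell))=0$. This proves (9).

Let $Q$ be the matrix whose row $p$ is the functional obtained for $p$. By (9) with $k=n$, the vectors $Q\hat a(\ell)$ and $a(\ell)$ have the same entrywise signs whenever $a(\ell)\neq0$. On an admissible list the vectors $Q\hat a$ form a triangular matrix with positive diagonal. So $Q$ is nonsingular.

*Step 3: recovering the entries.* Take any thin triangle and an admissible list for it. The vector $(Q\hat a(q_j))_\Delta$ is zero for $j\ge4$ and a positive multiple of $e_{p_j}$ for $j\le3$. Hence $(Q\hat a)_\Delta$ is a fixed positive diagonal matrix times $\beta$.

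By (8), Lemma 5 applies to $Q\hat a$. Since the zero entries agree by Step 2, we obtain (6) with $P=Q^{-1}\operatorname{diag}(c_p)$. Finally, $\det(BA)=\det P\,\det W\,(\det A)^2$ for a minimal geometry, so $\det P>0$. ∎

Under (6), and for any geometry without zero rows, the unmatched normal equations $BAx=Bb$ are equivalent to $A^TW(Ax-b)=0$. Convergence on square systems therefore forces the fixed points of (1) on all these geometries to be weighted least squares solutions.

### 3.3. Local and Thresholded Backprojectors

For the usual sparse backprojectors we can also determine $P$.

**Proposition 7.** *In the setting of Proposition 6, assume one of the following.*

*(a) $\hat a\ge0$, and $\hat a_p(\ell)=0$ whenever $a_p(\ell)=0$.*

*(b) $\hat a$ is a local model with footprint $\hat K\subseteq[-(N-1),N-1]^d$.*

*Then (i)–(iii) are also equivalent to each of the following.*

*(iv) $\hat a=wDa$ on $\mathcal D$, with $w>0$ and a fixed positive diagonal matrix $D$.*

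*(v) For every geometry, of any size and rank, and all sufficiently small $\mu>0$, iteration (1) converges for every $b$ and $x^0$ to a least squares solution with positive ray weights.*

*In case (b), these conditions imply $\hat K=K$.*

*Proof.* Under (iv), the substitution $x=D^{1/2}z$ turns (1) into Landweber's iteration for $W^{1/2}AD^{1/2}$. This gives (v), and (v) implies (i). It remains to deduce (iv) from (6).

In case (a) put $\hat K=K$. Define $\hat h$ from $\hat K$ as in section 2.3, and let $Z_p$ be the support of row $p$ of $P$. We first show that

$$u\cdot r+h(u)\ge u\cdot p+\hat h(u)\qquad\text{for all }r\in Z_p\text{ and all unit vectors }u. \tag{10}$$

If not, we may perturb $u$ and take $r$ to be its unique minimizer on $Z_p$. A hyperplane slightly above $u\cdot r+h(u)$ then yields a ray that sees only $r$ among the pixels of $Z_p$ and misses $p+\hat K$. For this ray $0=\hat a_p=wP_{pr}a_r\ne0$, a contradiction.

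Next we show that $\hat h(u)\ge h(u)$ for $u=\pm e_i$. Only case (b) needs proof, and by symmetry we may take $u=e_1$. Suppose that $\hat h(e_1)<h(e_1)$. For $u$ proportional to $(1,-\varepsilon,\dots,-\varepsilon)$, the unique minimizer on $\mathcal C$ is $v=(0,N-1,\dots,N-1)$. If $\varepsilon$ is small, a hyperplane slightly above $u\cdot v+h(u)$ also cuts $\hat K$. Hence some ray sees only $v$ and has $\hat a_0>0$, so $v\in Z_0$. Now (10) with $u=-e_2$ gives

$$-(N-1)+h(-e_2)\ge\hat h(-e_2)\ge-(N-1),$$

which contradicts $h\le-\frac12$.

Applying (10) with all $u=\pm e_i$ shows that $Z_p=\{p\}$. Thus $P$ is diagonal, and it is positive because $\hat a\ge0$. Moreover, (10) now gives $h\ge\hat h$.

Suppose that $h(u)>\hat h(u)$ for some $u$, which we may take without zero components. Choose grid neighbors with $0<u\cdot(p-p')<1$. A hyperplane slightly below $u\cdot p+h(u)$ yields a ray that sees $p'$, meets $p+\hat K$, and does not see $p$. This contradicts (6). Hence $\hat K=K$. In both cases $a(\ell)=0$ now implies $\hat a(\ell)=0$, so (iv) holds on all of $\mathcal D$. ∎

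In particular, two different footprints as in (b) are never compatible with convergence for all geometries. Neither is the removal of the entries of $A^T$ below a positive threshold, however small.

### 3.4. The Set of Nonconvergent Geometries

For piecewise continuous backprojectors, failure is not confined to exceptional positions of the rays.

**Proposition 8.** *Let $a$ be a local model, and let $\hat a:\mathcal L\to\mathbb R^{\mathcal C}$ be continuous on a dense open set $\mathcal O$. Suppose that condition (iii) fails for every dense $\mathcal D$. Then there are nonempty open sets $U_1,\dots,U_n\subseteq\mathcal L$ such that all geometries in $U_1\times\dots\times U_n$ are minimal, and either*

*(a) $\det(BA)<0$ for all of them, or*

*(b) $B$ is singular for all of them.*

*If $\hat a$ is a local model with the same footprint as $a$, the sets can be chosen so that (a) holds.*

*Proof.* Suppose that no such sets exist. Then $\det(BA)\ge0$ on $\mathcal O^n$, and the set

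$$\mathcal Z=\{\det A\ne0,\ \det B=0\}\subseteq\mathcal O^n$$

has empty interior. Since $\mathcal Z$ is relatively closed in an open set, it is nowhere dense.

Let $O_1,O_2,\dots$ be a base of nonempty open sets for $\mathcal O$. By Baire's theorem in $\prod_kO_k$, there is a sequence $\ell_k\in O_k$ such that no $n$ of its terms form a point of $\mathcal Z$. This sequence is dense and satisfies (ii), contrary to Proposition 6.

For the last assertion, suppose that the footprints agree and that $\det(BA)\ge0$ on $\mathcal L^n$. For a thin triangle put $\alpha=a_\Delta$ and $\beta=\hat a_\Delta$. Admissible rays give triangular matrices with positive diagonal for both models, so (a)–(c) of Lemma 4 hold. Along the rays that approach $\ell_0$ in Lemma 3, $\beta_1/\beta_3$ is positive and tends to zero. Thus (d) holds too. Lemmas 4 and 5 give (iii) on $\mathcal L$, a contradiction. Hence $\det(BA)<0$ somewhere, and by continuity on a product of open sets. ∎

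Every sufficiently fine scan meets all the sets $U_i$, and so contains a nonconvergent minimal geometry. In case (a), every iteration (4) diverges exponentially for almost all starting vectors. In case (b), no method whose iterates lie in the range of $B$ can recover a general image.

**Remark 9.** Density of $\mathcal D$ cannot simply be omitted. A finite scan has finitely many minimal subgeometries, and all of them remain convergent under any sufficiently small perturbation of $A^T$. The presence of three noncollinear pixels also matters. For an image with two pixels, the backprojector $\hat a=(a_1^2,a_2^2)$ preserves the signs of all $2\times2$ minors. Then $BA$ has positive trace and determinant whenever $A$ has rank two, so (1) converges for small $\mu$.

## 4. Examples

For standard pairs the failure can be exhibited with only two rays. We take $d=2$ and write a ray as $u\cdot y=s$, where $u=(c,\sigma)=(\cos\theta,\sin\theta)$.

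We consider the line model, Joseph's model, pixel-driven linear interpolation with unit detector spacing, and the strip model with unit strip width. Their footprints are, respectively, the unit square, the diamond $|y_1|+|y_2|<1$, the unit disc, and the sum of the unit square and a disc of radius $\frac12$.

Let $0<\theta<\pi/8$, let $H$ be the half-width of the footprint in the direction $u$, and call $t=s-u\cdot p+H$ the *depth* of pixel $p$. The entry $a_p$ vanishes for $t\le0$, and Table 1 gives it for $0\le t\le c$.

**Table 1.** *Four local models, in order of increasing footprint.*

| Model | $H$ | $a_p$ |
|---|---|---|
| line | $(c+\sigma)/2$ | $\min(t,\sigma)/(c\sigma)$ |
| Joseph | $c$ | $t/c^2$ |
| pixel-driven | $1$ | $t$ |
| strip | $(1+c+\sigma)/2$ | $t^2/(2c\sigma)$ for $t\le\sigma$, and $(t-\sigma/2)/c$ otherwise |

**Proposition 10.** *Let $a$ and $\hat a$ be two different models from Table 1. Alternatively, let $a$ be the line model and obtain $\hat a$ by setting its entries below a threshold $\tau\in(0,1]$ to zero.*

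*(a) There are nonempty open sets of rays $U_1,U_2$, independent of $N$, such that $BA$ has a simple negative eigenvalue for every geometry in $U_1\times U_2$.*

*(b) Consider a parallel-beam scan about the image center with $M\ge N$ angles $\theta_k=k\pi/M$, unit ray spacing, and a detector that spans the image diagonal. For all sufficiently large $N$, it contains such a pair of rays.*

*Proof.* Let $p=(0,0)$ and $r=(0,1)$. Suppose that, in one of the two models, two rays see no pixels other than $p$ and $r$. By the Cauchy–Binet formula, $\det(AB)$ is then the product of the two minors belonging to $p,r$. It is negative if the models order the two ratios (entry at $r$)/(entry at $p$) in opposite ways. In that case the $2\times2$ matrix $AB$ has a simple negative eigenvalue, and so has $BA$. This criterion is symmetric in the two models.

For two models from Table 1, choose $s$ so that $r$ has depth zero in the narrower one. That model then sees only $p$, and its ratio is zero for all $\theta$. Table 2 gives the ratio in the wider model.

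**Table 2.** *The ratio in the wider model, with $z_\pm=(1\pm\tan(\theta/2))/2$.*

| Pair | Ratio |
|---|---|
| line, Joseph | $(c-\sigma)/(c+\sigma)$ |
| line, pixel-driven | $(2-c-\sigma)/(2-c+\sigma)$ |
| line, strip | $(1-\sigma)/(1+\sigma)$ |
| Joseph, pixel-driven | $(1-c)/(1-c+\sigma)$ |
| Joseph, strip | $z_+^2/(2z_++1)$ |
| pixel-driven, strip | $z_-^2/(2z_-+1)$ |

None of these functions is constant. Choose two angles with different values, and increase $s$ slightly on the ray with the smaller value. Its ratio in the narrower model becomes positive, so the two orders are opposite.

For the thresholded pair, give $r$ a depth in $(0,\sigma)$. Then $a_p=1/c>\tau$, while $a_r$ can take any value in $(0,1/c)$. Choose $\theta_1<\theta_2$, with $a_r$ just below $\tau$ on the first ray and just above $\tau$ on the second. The ratio $a_r/a_p$ is larger on the first ray, whereas $\hat a_r/\hat a_p$ is zero on the first and positive on the second. In all cases the inequality $\det(AB)<0$ persists under small perturbations of the rays. This proves (a).

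For (b), each $U_i$ contains a rectangle in $(\theta,s)$ with $0<\theta<\pi/8$. For large $N$ this rectangle is within the range of the detector. At the angle $\theta_k$, the measured values of $s$ are congruent modulo $1$, up to a constant, to

$$\varphi(k)=\tfrac12(N-1)(\cos\theta_k+\sin\theta_k).$$

Van der Corput's estimate [7, Theorem 2.2] states that if $\lambda\le|f''|\le2\lambda$ on an interval of length $L$, then the sum of $e^{2\pi if(k)}$ over its integers is $O(L\lambda^{1/2}+\lambda^{-1/2})$. Apply it to $f=j\varphi$, for a fixed integer $j\ne0$, over the angles of the rectangle. Here $\lambda$ is of order $N/M^2$, so the sum is

$$O(\sqrt N+M/\sqrt N)=o(M).$$

By Weyl's criterion, these values of $\varphi$ become equidistributed modulo $1$ as $N\to\infty$ with $M\ge N$. Hence the scan eventually meets both rectangles. ∎

On these two rays, (1) diverges exponentially for every $\mu>0$ and almost all starting vectors. The other measurements need not be discarded. A simple negative eigenvalue survives small real perturbations, so it suffices to give the two rays a large enough weight in the full scan.

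As a concrete instance, take the line projector, the pixel-driven backprojector, and the rays $12y_1+5y_2=-\frac72$ and $4y_1+3y_2=0$. For every $N\ge2$,

$$AB=\begin{pmatrix}13/12&0\\5/4&5/24\end{pmatrix}\begin{pmatrix}19/26&1\\9/26&2/5\end{pmatrix},\qquad \det(AB)=-\frac7{576}.$$

The eigenvalues are approximately $2.131$ and $-0.0057$.

## 5. Conclusion

For local projector models in two or more dimensions, we determined the backprojectors that admit a convergent iteration of the form (4) on every minimal geometry. They are the transposes of the projector, up to positive ray weights and one fixed matrix of positive determinant. For the local and thresholded backprojectors of Proposition 7, only the diagonal scalings used in methods such as Cimmino and SIRT remain.

The results do not say that a particular full scan must diverge, and they give no general lower bound for the rate of divergence. The geometries in the general proof use grazing rays and may be ill conditioned. They do show that, for any other backprojector, no choice of positive relaxation parameters, sweep order or positive definite preconditioners can guarantee convergence for all sets of rays. Methods outside the class (4), such as the shifted iteration [4] and GMRES [9], are not subject to the obstruction caused by a negative determinant.
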